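# How Small Can the Bottle Be? Tight Memory Bounds for Data-Aware Bloom Filters on Gaussian and Finite-Variance Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Bloom filter with data-aware hash functions can be much smaller than a standard one when its $n$ keys and its queries come from well-separated distributions in $\mathbb R^d$. Bhattacharya, Gudesa, Bagchi and Bedathur analyze such a filter when the means are at distance of order $d\sqrt n$ (finite variance) or $d\ln n$ (Gaussian data). In this paper, we determine the optimal expected memory for both classes, up to a constant factor and an additive $O(\log(1/\varepsilon))$ bits, where $\varepsilon$ is the expected false positive rate. The result holds for dimension $d\ge2$ and $\varepsilon\le1/32$, above an explicit separation threshold. We assume that the builder knows the two means and that data-independent randomness is free. Every bit that describes a learned hash function is charged. For fixed $\varepsilon$, unit variance and $n/d\to\infty$, we show that $O(d)$ bits suffice at separation of order $\sqrt{n/d}$ for finite-variance data, and at separation $(1+o(1))\sqrt{2\ln(n/d)}$ for spherical Gaussians. No filter improves either threshold. For Gaussians we also find the leading constant of the memory when $\varepsilon\to0$ and the keys are sufficiently numerous. The Gaussian upper bounds extend to bounded independent features.

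## 1 INTRODUCTION

Learned Bloom filters [12] save memory by exploiting differences between keys and non-keys, but they must also store what they have learned. The Projection Hash Bloom Filter (PHBF) of Bhattacharya et al. [1] keeps this cost low by using a few selected random projections as hash functions. Their Theorem 4.1 concerns $n$ keys and a query distribution whose means are at distance $\ell$. It states that $O(\ln(1/\varepsilon))$ projections, chosen from $O(d\ln(1/\varepsilon))$ samples, give an expected false positive rate (FPR) of $\varepsilon$ once $\ell$ is large enough. Three questions remain:

- The required separation grows at least linearly with the dimension. Is this necessary?
- How much memory is needed when the separation is smaller?
- Could a different filter, with an arbitrary learned model, use less?

In this paper, we answer these questions for finite-variance and Gaussian data. Table 1 compares the separations. We fix $\varepsilon$ and the variance in the comparison, since [1] does not make the dependence on them explicit. The budget of $O(1)$ bits corresponds to the bit array of PHBF alone. The budget of $O(d)$ bits corresponds to its array and vectors, at one bit per coordinate.

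**Table 1: Separation for fixed $\varepsilon$, unit scale and $n\to\infty$. The last column assumes $n/d\to\infty$.**

| Data | Condition in [1] | This paper, $O(1)$ bits | This paper, $O(d)$ bits |
|---|---|---|---|
| Finite variance | $d\sqrt n$ | $\Theta(\sqrt{dn})$ | $\Theta(\sqrt{n/d})$ |
| Bounded independent features | $d^2\ln n$ | $O(\sqrt{d\ln n})$ | at most $(1+o(1))\sqrt{2\ln(n/d)}$ |
| Spherical Gaussian | $d\ln n$ | $\Theta(\sqrt{d\ln n})$ | $(1+o(1))\sqrt{2\ln(n/d)}$ |

As in the analysis of [1], the means are known at construction time. Unlike [1], we treat data-independent random vectors as free, like the random hash functions of a standard Bloom filter. We charge for all data-dependent information, including which vectors were selected.

### 1.1 Contributions

(1) We describe two projection-based filters with small backup filters. One assembles a single projection from selected blocks. The other combines votes of periodic projections at several scales (Section 3).

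(2) We prove that these filters are memory-optimal for Gaussian and finite-variance data respectively, under the separation conditions of Theorem 4.1. Optimality is up to a constant factor and an additive $O(\log(1/\varepsilon))$ bits, and the lower bounds apply to all filters. For bounded independent features we prove the upper bound only (Section 4).

(3) For Gaussian data, we obtain the leading constant in the asymptotic regime of Theorem 4.1(3), and the sharp separation threshold for $O(d)$ bits (Section 4).

## 2 RELATED WORK

Carter et al. [5] showed by a counting argument that a filter for arbitrary keys from a large universe needs about $n\log_2(1/\varepsilon)$ bits. Guo and Li [9] give a rate-distortion version that allows errors on both sides. Biton et al. [3] prove a lower bound for similarity filters with uniform queries on a sphere. These results do not concern two separated distributions.

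Learned, sandwiched and partitioned filters [12, 13, 18] combine a classifier with backup filters, and we borrow this architecture. Their analyses take the classifier as given. Daisy Bloom filters [2] are near-optimal for general key and query distributions, provided that the query procedure has free access to both. Their lower bound (Theorem 4 of the arXiv version) has an additive loss of $6n$ bits. We charge for the model and obtain bounds far below $n$ bits.

The closest result that we know of outside the filter literature is due to Sahasranand and Tyagi [16]. They show that one-way testing for a $d$-dimensional correlation of strength $\tau$ costs order $d/\tau^2$ times the logarithm of the inverse error. Their protocol sends the index of the first well-aligned random vector, as our first filter does within each block. Their model has many paired samples and no stored keys, and their leading constants are sharp for $d=1$. Feldman, Kornowski and Lyu [8] bound the information that a Gaussian cluster classifier retains beyond the cluster's parameters. We count information about the parameters as well.

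Our constructions also use binned projections [7], blockwise quantization [10], sign bits of projections [6] and random Fourier features [15]. Schellekens and Jacques [17] previously paired one-bit stored features with real-valued query features. The convexity step in Calculation 4.8 adapts the Maurey–Pisier argument [14].

## 3 PROPOSED METHOD

In this section we fix the setting and describe the two filters. We write $\lg$ for $\log_2$, and take $n\ge1$, $d\ge2$ and $0<\varepsilon\le1/32$.

The set $X$ consists of $n$ independent draws from $\mathcal D^+$, and the query $y$ is an independent draw from $\mathcal D^-$. Their means satisfy $|\mu_X-\mu_Y|=\ell$, and both distributions have variance at most $\sigma^2$ in every direction. Put $u=(\mu_Y-\mu_X)/\ell$ and

$$D=\min\Big\{n,\frac{d\sigma^2}{\ell^2}\Big\},\qquad p=\lceil\sqrt{nD}\rceil,\qquad q=\lceil D/\varepsilon\rceil,\qquad L=\sqrt{2\ln\frac nD}+\sqrt{2\ln\frac1\varepsilon}.$$

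**Filters.** The parameters $n,d,\ell,\sigma,\varepsilon$ and a data-independent random source $\omega$ are public. The builder receives $X,\mu_X,\mu_Y$ and writes a string from a prefix-free set. The query procedure sees only the string, the public information and the query. It must always accept every key. Both procedures are measurable and may use real arithmetic. The *size* is the expected length of the string.

A standard Bloom filter hashes a finite representation of a point. We model this by a public resolution $\xi>0$. The *expected FPR* is the probability that $y$ is accepted and lies in a cell of the grid $\xi\mathbb Z^d$ containing no key. Our upper bounds hold for every $\xi$.

We write $\mathrm{SF}(S,\nu)$ for a standard filter on a set $S$ of cells or integers, with $\nu\le1/2$. It has $\lceil\lg(1/\nu)\rceil$ partitions of $2|S|$ bits and fresh random hash functions. Including a header for $|S|$, it uses $O((1+|S|)\lg(1/\nu))$ bits. It accepts each fixed non-member with probability at most $\nu$. When $D=n$ we simply use $\mathrm{SF}(X,\varepsilon)$, so the constructions below assume $D<n$.

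### 3.1 Block Projection Filter

This filter is for light-tailed data. Rescale so that $\sigma=1$, and fix an accuracy parameter $0<\eta\le1/3$.

**Projection vector selection.** We run Algorithm 1 with $\rho=(1+\eta)(1+3\eta)L/\ell$. The constant $\Lambda\ge2$ is chosen in Calculation 4.3.

> **Algorithm 1: SelectBlocks$(u,\rho)$**
>
> 1. Replace $\rho$ by $\max\{\rho,d^{-1/2}\}$. Set $m=\lceil\Lambda/\rho^2\rceil$ and $k=\lceil d/m\rceil$.
> 2. Pad $u$ with zeros and split it into blocks $u_1,\dots,u_k\in\mathbb R^m$.
> 3. For each $j$, scan a public sequence of independent uniform unit vectors in $\mathbb R^m$. Let $w_j$ be the first with $\langle w_j,u_j\rangle\ge\rho|u_j|$.
> 4. Store the position of $w_j$ and the weight $c_j=\lceil\sqrt k\,|u_j|/\eta\rceil$.
> 5. Normalize $(c_1w_1,\dots,c_kw_k)$, delete the padded coordinates, and return the result $w$.

**Populating the filter.** Let $R=\sqrt{2\ln(n/D)}+\eta L$ and
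$$h(z)=\lfloor(\langle w,z\rangle-\tau)/(3L)\rfloor .$$
The stored offset $\tau$ is one of $\lceil3/\eta\rceil$ equally spaced points of $[0,3L)$. We choose it so that some bin has its right endpoint in
$$(\langle w,\mu_X\rangle+R,\ \langle w,\mu_X\rangle+R+\eta L].$$
Call this the *home bin*. Since $2R+\eta L\le3L$, it contains every $z$ with $|\langle w,z-\mu_X\rangle|\le R$.

One standard filter stores the index of the home bin. A second stores the keys outside that bin. Both have rate $\eta^2\varepsilon/2$. A query $z$ is accepted if the first accepts $h(z)$ or the second accepts $z$.

### 3.2 Voting Projection Filter

This filter needs only finite variance. Here we rescale so that $\ell=1$. For a point $z$, write $v=z-\mu_X=v_1u+v_\perp$, with $v_\perp$ orthogonal to $u$.

**One partition.** A partition has a scale $t\ge2$, a rate $\nu\le1/e$, a level $\lambda$ and a margin $\gamma$. It uses $b=\lceil32\gamma^{-2}\ln(1/\nu)\rceil$ independent public pairs $(g_j,\theta_j)$, where $g_j\sim\mathcal N(0,I/t)$ and $\theta_j$ is uniform on $[0,2\pi)$. Put $\psi_j=\langle g_j,\mu_X\rangle+\theta_j$. The partition stores $b$ signs $a_j$ and computes
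$$S(z)=\frac1b\sum_{j=1}^b a_j\sin(\langle g_j,z\rangle+\theta_j),\qquad F(z)=\mathbb E\,S(z).$$
There are two kinds of partition:

- *Directional:* $a_j=\operatorname{sign}\langle g_j,u\rangle\cdot\operatorname{sign}(\cos\psi_j)$, with $\lambda=0.07/\sqrt t$ and $\gamma=0.03/\sqrt t$.
- *Radial:* $a_j=-\operatorname{sign}(\sin\psi_j)$, with $\lambda=-0.56$ and $\gamma=0.05$.

If $S(\mu_X)>F(\mu_X)+\gamma$, a stored flag switches the partition off. A point $z$ *fails* if the partition is on and $S(z)>\lambda+2\gamma$. The failing keys with $v_1\le1/8$ are stored in a standard filter of rate $\nu$. The partition accepts $z$ if $z$ does not fail or this standard filter accepts it.

**Combining the partitions.** Let
$$p_-=\min(p,q),\qquad p_+=\max(p,q),\qquad T=16p_-,\qquad \beta=\tfrac1{32}(p_-/p_+)^2.$$
Put $t_j=T/2^j$, and let $J$ be the largest index with $t_J\ge2\max(1,D)$. It exists because $p_-\ge\max(1,D)$. The filter consists of:

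(1) directional partitions of scales $t_0,\dots,t_J$, with rates $\nu_j=4^{-j}\beta$ for $j<J$ and $\nu_J=4^{-J}\beta\varepsilon$;

(2) if $p<q$, one radial partition of scale $T$ and rate $\beta$;

(3) a global standard filter of rate $\varepsilon/4$ on the keys with $v_1>1/8$.

A query is accepted if the global filter accepts it or all partitions do. Neither of our filters has false negatives.

**Time complexity.** Assume random access to the public vectors, and leave aside the standard filters. For fixed $\eta$ and $\rho$ bounded away from $1$, the block filter selects its vector in expected time $O(d)$ and processes each key or query in time $O(d)$. The voting filter spends $O(d)$ time per stored sign on each key or query.

## 4 THEORETICAL BOUNDS ON FPR AND MEMORY

In this section, we analyze the three assumptions considered in [1], each imposed on both distributions.

- $\mathbf A_1$: The covariance matrix is at most $\sigma^2I$.
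- $\mathbf A_2$: The coordinates are independent, and each lies in an interval of length at most $2\sigma$.
- $\mathbf A_3$: The distribution is a spherical Gaussian with coordinate variance at most $\sigma^2$.

Among filters with expected FPR at most $\varepsilon$ on every pair satisfying $\mathbf A_i$, take the infimum of the worst-case size. Let $M_i$ be the supremum of this quantity over resolutions $\xi$. The constants $c,C>0$ are absolute and may change from line to line. Subscripts on $O$ and $\Theta$ show what else a constant depends on.

**Theorem 4.1.** *Let $d\ge2$, $0<\varepsilon\le1/32$ and $0<\zeta<1$.*

*(1) $\mathbf A_1$: If $\ell\ge16\sigma/\sqrt\varepsilon$, then*
$$M_1+\lg\frac1\varepsilon=\Theta\left(\Big(1+\frac{n\sigma^2}{\ell^2}\Big)\lg\frac1\varepsilon+\lg\binom{p+q}{p}\right).$$

*(2) $\mathbf A_2$: If $\ell\ge(1+\zeta)\sigma L$, then*
$$M_2=O_\zeta\left(\lg\frac1\varepsilon+D\lg\frac n{D\varepsilon}\right).$$

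*(3) $\mathbf A_3$: If $\ell\ge(1+\zeta)\sigma L$, then*
$$M_3+\lg\frac1\varepsilon=\Theta_\zeta\left(\lg\frac1\varepsilon+D\lg\frac n{D\varepsilon}\right).$$
*If in addition $\zeta$ is fixed, $\varepsilon\to0$ and $n/D\to\infty$, then*
$$M_3=(1+o(1))\,\frac d2\lg\frac1{1-\sigma^2L^2/\ell^2}+O_\zeta\Big(\lg\frac1\varepsilon\Big),$$
*and this expression is also an upper bound on $M_2$.*

Thus Gaussian data costs about as much as a standard filter on $D$ keys with rate $D\varepsilon/n$. We say that a budget has *threshold of order $g$* if $\ell\ge Cg$ suffices for it, for a suitable $C$, while $\ell=o(g)$ does not.

**Corollary 4.2.** *Fix $\varepsilon\le1/32$ and let $n\to\infty$, with $d\ge2$ allowed to vary.*

*(a) The threshold for $O(1)$ bits has order $\sigma\sqrt{dn}$ under $\mathbf A_1$ and order $\sigma\sqrt{d\ln n}$ under $\mathbf A_3$.*

*(b) Suppose $n/d\to\infty$. The threshold for $O(d)$ bits has order $\sigma\sqrt{n/d}$ under $\mathbf A_1$. Under $\mathbf A_3$, for each fixed $\zeta\in(0,1)$, the separation $\ell\ge(1+\zeta)\sigma\sqrt{2\ln(n/d)}$ suffices and $\ell\le(1-\zeta)\sigma\sqrt{2\ln(n/d)}$ does not.*

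*The sufficient conditions for $\mathbf A_3$ also suffice for $\mathbf A_2$.*

Before proving these statements, we make seven calculations. Calculations 4.3–4.6 analyze the two filters, and Calculations 4.7–4.9 give the lower bounds. We take $\sigma=1$ except in Calculations 4.5 and 4.6, where $\ell=1$. We write $\Phi$ for the standard normal distribution function.

**Calculation 4.3 (Vector selection).** *Let $0<\rho\le\rho_0<1$. For a suitable $\Lambda=\Lambda(\eta)$, Algorithm 1 returns $w$ with $|w|\le1$ and $\langle w,u\rangle\ge\rho/(1+\eta)$. It takes expected time $O_{\eta,\rho_0}(d)$, and its expected storage is at most*
$$(1+\eta)\frac d2\lg\frac1{1-\rho^2}+O_{\eta,\rho_0}(1).$$

*Proof.* Raising $\rho$ to $d^{-1/2}$ adds $O(1)$ to this bound, so assume $\rho\ge d^{-1/2}$. The weight vector has norm at most $\sqrt k(1+\eta)/\eta$, and
$$\sum_jc_j\langle w_j,u_j\rangle\ge\frac{\rho\sqrt k}{\eta}\sum_j|u_j|^2=\frac{\rho\sqrt k}\eta.$$
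This proves the claims about $w$.

For $\sqrt{2/m}\le\rho<1$, the cap $\{x_1\ge\rho\}$ of the unit sphere in $\mathbb R^m$ has normalized measure at least $(1-\rho^2)^{(m-1)/2}/(6\rho\sqrt m)$ [4]. Since $\Lambda\le m\rho^2\le\Lambda+1$, each sample in Step 3 succeeds with probability at least
$$P=\frac{(1-\rho^2)^{m/2}}{6\sqrt{\Lambda+1}}.$$
Encode a position by its last $\lceil\lg(1/P)\rceil$ binary digits, with the quotient in unary. This takes at most $\lg(1/P)+3$ bits in expectation. The weights in unary take at most $k(2+1/\eta)$ bits in total, since $\sum_j|u_j|\le\sqrt k$.

The average cost of a block is therefore at most
$$\frac m2\lg\frac1{1-\rho^2}+\lg(6\sqrt{\Lambda+1})+5+\frac1\eta.$$
The first term is at least $\Lambda/2$. Choose $\Lambda$ so that the others sum to at most $\eta\Lambda/2$. The first term is also $O_{\eta,\rho_0}(1)$, and hence so is $1/P$. Both remaining claims follow from $km\le d+m$ and $m=O_\eta(d)$. □

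**Calculation 4.4 (Upper bound for $\mathbf A_2$ and $\mathbf A_3$).** *If $D<n$ and $\rho=(1+\eta)(1+3\eta)L/\ell\le\rho_0<1$, the block filter has expected FPR at most $\varepsilon$ and size at most*
$$(1+\eta)\frac d2\lg\frac1{1-\rho^2}+C\big(1+De^{-\eta^2L^2/2}\big)\lg\frac1{\eta\varepsilon}+O_{\eta,\rho_0}(1).$$

*Proof.* The vector $w$ is independent of $X$ and $y$. Under either assumption, a projection on $w$ exceeds its mean by $s>0$ with probability at most $e^{-s^2/2}$, and the same holds for the lower tail. Under $\mathbf A_2$ this is Hoeffding's inequality.

The expected number of keys outside the home bin is thus at most $2ne^{-R^2/2}\le2De^{-\eta^2L^2/2}$. With Calculation 4.3, this gives the size.

Since $\langle w,\mu_Y-\mu_X\rangle\ge(1+3\eta)L$, the projected query mean lies at least $\sqrt{2\ln(1/\varepsilon)}+\eta L$ beyond the home bin. The query enters that bin with probability at most $\varepsilon e^{-\eta^2L^2/2}$. This is at most $\varepsilon(1-\eta^2)$, because $L^2\ge4$. The two standard filters add at most $\eta^2\varepsilon$. □

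**Calculation 4.5 (One voting partition).** *Call $z$ low if $v_1\le1/8$ (directional case) or $|v|^2\le t/4$ (radial case). Call $z$ high if $|v_1-1|\le1/8$ and $|v_\perp|^2\le t$ (directional case) or $|v|^2>t$ (radial case).*

*(1) A fixed low point fails with probability at most $\nu|v|^2/t$.*

*(2) A fixed high point whose cell contains no key is accepted with probability at most $3\nu$.*

*Proof.* We first compute $F$. The phase $\psi_j$ is uniform modulo $2\pi$ and independent of $g_j$. For a uniform phase $\psi$,
$$\mathbb E[\operatorname{sign}(\cos\psi)\sin(\psi+x)]=\tfrac2\pi\sin x,\qquad \mathbb E[\operatorname{sign}(\sin\psi)\sin(\psi+x)]=\tfrac2\pi\cos x.$$
In the radial case this gives $F(z)=-\frac2\pi e^{-|v|^2/(2t)}$. Hence $F\le-0.56$ at low points and $F\ge-0.39$ at high points.

For the directional case, let $G$ be standard normal and put $H(x)=\mathbb E\sin(|G|x)$. Integration by parts gives $H'(x)=\sqrt{2/\pi}-xH(x)$, with $H(0)=0$. Splitting $g_j$ along $u$ and its orthogonal complement, we get
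$$F(z)=\frac2\pi H\Big(\frac{v_1}{\sqrt t}\Big)e^{-|v_\perp|^2/(2t)}=\Big(\frac2\pi\Big)^{3/2}e^{-|v|^2/(2t)}\int_0^{v_1/\sqrt t}e^{s^2/2}\,ds.$$
At a low point, $F\le(2/\pi)^{3/2}/(8\sqrt t)<0.07/\sqrt t$. At a high point, $|v|^2\le2t$, so $F\ge7(2/\pi)^{3/2}/(8e\sqrt t)>0.16/\sqrt t$. In both cases, then, $F\le\lambda$ at low points and $F\ge\lambda+3\gamma$ at high points.

If a low point fails, $S(z)-S(\mu_X)$ exceeds its expectation by more than $\gamma$. This is impossible for $v=0$, so let $r=\min\{1,|v|^2/t\}>0$. The difference is an average of $b$ independent copies of a variable $\chi$ with $|\chi|\le\min\{2,|\langle g,v\rangle|\}$. Symmetrization gives
$$\mathbb Ee^{s(\chi-\mathbb E\chi)}\le\mathbb E\cosh(2s\chi)\le\min\{e^{8s^2},e^{2s^2|v|^2/t}\}\le e^{8s^2r}.$$
By Chernoff's bound, the failure probability is at most $e^{-b\gamma^2/(32r)}\le\nu^{1/r}$. Since $\nu\le1/e$, we have $\nu^{1/r}\le\nu e^{1-1/r}\le\nu r$. This proves (1).

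A high point is accepted only if the partition is off, or $S(z)\le F(z)-\gamma$, or the standard filter errs. By Hoeffding's inequality, each of the first two events has probability at most $e^{-b\gamma^2/2}\le\nu$. This proves (2). □

We will use two elementary estimates:
$$\lg\binom{p+q}p=\Theta\Big(p_-\lg\frac{2p_+}{p_-}\Big),\qquad \lg\binom{p+q}p\ge p\lg\Big(1+\frac qp\Big)\ge D\lg\frac1\varepsilon. \tag{1}$$
The last inequality holds because $x\lg(1+q/x)$ increases in $x$, while $p\ge D$ and $q\ge D/\varepsilon$.

**Calculation 4.6 (Upper bound for $\mathbf A_1$).** *If $D<n$, $\ell=1$ and $\sigma\le\sqrt\varepsilon/16$, the voting filter has expected FPR at most $\varepsilon$ and size*
$$O\Big((1+n\sigma^2)\lg\frac1\varepsilon+\lg\binom{p+q}p\Big).$$

*Proof.* A key satisfies $\mathbb E|v|^2\le D$, and a query satisfies $\mathbb E|v_\perp|^2\le D$.

For the FPR, Chebyshev's inequality gives $\Pr\{|v_1-1|>1/8\}\le64\sigma^2\le\varepsilon/4$. The global filter adds $\varepsilon/4$. Since $D\le\varepsilon q$ and $\beta\le p_-/(32q)$, we have $D\beta/T\le\varepsilon/512$. We split the remaining queries by $|v_\perp|^2$ and apply Calculation 4.5(2).

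- Those with $|v_\perp|^2\le t_J$ contribute at most $3\nu_J\le3\varepsilon/32$.
- For $j<J$, those with $t_{j+1}<|v_\perp|^2\le t_j$ have mass at most $2D/t_j$. Together they contribute at most $\sum_{j<J}6D\nu_j/t_j\le12D\beta/T\le3\varepsilon/128$.
- Those with $|v_\perp|^2>T$ have mass at most $D/T$. If $q\le p$, this is at most $\varepsilon/16$. Otherwise the radial partition reduces their contribution to $3D\beta/T\le3\varepsilon/512$.

The total is less than $\varepsilon$.

For the size, the global filter holds at most $64n\sigma^2$ keys in expectation. Directional partition $j$ stores $O(t_j\lg(1/\nu_j))$ signs. By Calculation 4.5(1), the expected number of keys in its standard filter is at most
$$\frac{\nu_jnD}{t_j}\le\frac{4^{-j}\beta p^2}{t_j}\le\frac{4^{-j}p_-^2}{t_j}\le t_j.$$
As $t_J<4\max(1,D)$, the directional partitions together cost
$$O\Big(\sum_{j=0}^Jt_j\lg\frac1{\nu_j}\Big)=O\Big(p_-\lg\frac{2p_+}{p_-}+\max(1,D)\lg\frac1\varepsilon\Big).$$

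The radial partition is present only when $p=p_-$. In expectation, at most $4nD/T\le p$ keys are not low for it, and at most $\beta nD/T\le p$ low keys fail. It therefore costs $O(p_-\lg(1/\beta))$. The claim follows from (1). □

We now turn to arbitrary filters. The lower bounds remain valid if the builder is told both distributions in full.

**Calculation 4.7 (Counting).** *Choose $(\mathcal D^+,\mathcal D^-)$ at random from pairs satisfying $\mathbf A_i$, in such a way that $\Pr\{y\in X\}=0$. Let $K>1$, and let $E$ be an event, independent of $\omega$, with $\Pr E>1/K$. Suppose that every fixed measurable set $A$ satisfies*
$$\Pr\{E,\ X\subseteq A,\ \mathcal D^-(A)\le2K\varepsilon\}\le2^{-V}.$$
*Then $M_i\ge(\Pr E-1/K)V-1$.*

*Proof.* We may assume $V\ge0$. For small enough $\xi$, the query shares a cell with a key with probability at most $\varepsilon$. The set $A$ accepted by a filter then has $\mathbb E\,\mathcal D^-(A)\le2\varepsilon$. By Markov's inequality, the event $G=E\cap\{\mathcal D^-(A)\le2K\varepsilon\}$ has probability at least $\Pr E-1/K$.

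Given $\omega$, the stored string $B$ determines $A$, and $A$ always contains $X$. Hence $\Pr\{B=s,\,G\mid\omega\}\le2^{-V}$ for every string $s$. Writing $\mathrm H$ for entropy, Kraft's inequality gives
$$\mathbb E|B|\ge\mathrm H(B\mid\omega)\ge\mathrm H(B,\mathbf 1_G\mid\omega)-1\ge V\Pr G-1.\qquad\square$$

**Calculation 4.8 (Gaussian pairs).** *Let $r>0$, $N\ge1$, $0<\varepsilon'\le1/4$ and $\kappa=\Phi^{-1}(1-\varepsilon')$. There is a distribution on pairs of means at distance $\ell$ with the following property. If $x_1,\dots,x_N$ are independent draws from $\mathcal N(\mu_X,I)$, then every fixed measurable $A$ satisfies*
$$\Pr\{x_1,\dots,x_N\in A,\ \mathcal N(\mu_Y,I)(A)\le\varepsilon'\}\le2^{-V},$$
*where*
$$V=\min\Big\{\frac{d-1}2\lg\frac1{1-r^2/\ell^2},\ N\lg\frac1{\Phi(r-\kappa)}\Big\}-2. \tag{2}$$
*The first entry is read as $\infty$ when $r\ge\ell$. For any $0<D'\le\min\{N,d/\ell^2\}$, a suitable $r$ gives*
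$$V\ge cD'\lg\frac N{D'\varepsilon'}-2. \tag{3}$$

*Proof.* Choose $\mu_Y$ uniformly from a large cube, and put $\mu_X=\mu_Y+\ell e$ for an independent uniform unit vector $e$. If $A$ or its complement has Lebesgue measure zero, the event has probability zero. Otherwise
$$f(\mu)=\Phi^{-1}\big(\mathcal N(\mu,I)(A)\big)$$
is smooth. The Neyman–Pearson lemma gives $\mathcal N(\mu',I)(A)\le\Phi(f(\mu)+|\mu'-\mu|)$, so $|\nabla f|\le1$.

Let $\Delta=f(\mu_X)-f(\mu_Y)$. On the event in question, $f(\mu_Y)\le-\kappa$. If also $\Delta\le r$, each $x_i$ lies in $A$ with probability at most $\Phi(r-\kappa)$. The event thus has probability at most
$$\Pr\{\Delta>r\}+\Phi(r-\kappa)^N.$$

The first term vanishes for $r\ge\ell$. Otherwise put $\rho=r/\ell$ and $\Psi(x)=(1-\rho x)^{-d}$, which is convex and increasing on $[-1,1]$. By Jensen's inequality,
$$\mathbb E\Psi(\Delta/\ell)\le\int_0^1\mathbb E\,\Psi\big(\langle\nabla f(\mu_Y+s\ell e),e\rangle\big)\,ds.$$
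As the cube grows, the total variation distance between $(\mu_Y+s\ell e,e)$ and $(\mu_Y,e)$ tends to zero, uniformly in $s$. The function $a\mapsto\mathbb E\Psi(ae_1)$ is even and convex, so $\mathbb E\Psi(\langle\nabla f(\mu_Y),e\rangle)\le\mathbb E\Psi(e_1)$. Since $\Psi$ is bounded, a single large cube, independent of $A$, gives
$$\mathbb E\Psi(\Delta/\ell)\le2\,\mathbb E\Psi(e_1).$$

In polar coordinates, $\mathbb E\Psi(e_1)$ is the volume of $\{x:|x|-\rho x_1\le1\}$ divided by that of the unit ball. This set is an ellipsoid with one semi-axis $(1-\rho^2)^{-1}$ and $d-1$ semi-axes $(1-\rho^2)^{-1/2}$. Markov's inequality now yields
$$\Pr\{\Delta>r\}\le\frac{2(1-\rho^2)^{-(d+1)/2}}{\Psi(\rho)}=2(1-\rho^2)^{(d-1)/2},$$
which proves (2).

For (3), note that the first entry of (2) is at least $D'r^2/4$. Consider two choices of $r$.

- If $r=\kappa/2$, the second entry is at least $N\kappa^2/8$. Both entries are then at least $cD'\lg(1/\varepsilon')$.
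- If $r=\kappa+\alpha$ with $\alpha=\sqrt{\ln(N/D')}$, the second entry is at least $D'e^{\alpha^2}(1-\Phi(\alpha))\ge cD'\alpha^2$. Both entries are then at least $cD'\lg(N/D')$.

The better choice gives (3). □

**Calculation 4.9 (Lower bounds for $\mathbf A_1$).** *For every $\ell>0$:*

*(1) $M_1\ge\frac14\big\lfloor\frac n{1+2\ell^2}\big\rfloor\lg\frac1{8\varepsilon}-1$.*

*(2) $M_1\ge\frac14\lg\big(1+\lfloor n\min(1,D)\rfloor\big)-1$.*

*(3) If $\sqrt{nD}\ge1$ and $D/\varepsilon\ge1$, then $M_1\ge c\lg\binom{p+q}p-C$.*

*Proof.* In each case $\mathcal D^+$ is a mixture of a point mass and a continuous component of weight $\phi$. Let $E$ be the event that at least $N=\lfloor n\phi\rfloor$ keys come from the continuous component. A binomial variable is at least the floor of its mean with probability at least $1/2$ [11], so $\Pr E\ge1/2$. We apply Calculation 4.7 with $K=4$, using only the first $N$ such keys.

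(1) Let $\mathcal D^-=\mathcal N(0,I/2)$ and $\phi=1/(1+2\ell^2)$. Let $\mathcal D^+$ put weight $\phi$ on $\mathcal D^-$ and the rest on a point of norm $\ell/(1-\phi)$. Its mean has norm $\ell$, and its largest covariance eigenvalue is $\phi/2+\phi\ell^2/(1-\phi)\le1$. A set with $\mathcal D^-(A)\le8\varepsilon$ contains the $N$ keys with probability at most $(8\varepsilon)^N$.

(2) Let $\phi=\min(1,D)$. Let $\mathcal D^+$ put weight $\phi$ uniformly on the sphere of radius $\ell$ and the rest on the origin. Its covariance is $(\phi\ell^2/d)I\preceq I$. Let $\mathcal D^-$ be the point mass at a uniformly random point of the same sphere. If $A$ covers a fraction $x$ of the sphere, it contains the $N$ keys and misses $\mu_Y$ with probability $x^N(1-x)\le1/(N+1)$.

(3) Let $t=\min\{\sqrt{n/D},\,1/(32\varepsilon)\}$, which lies in $[1,n]$, and let $\phi=1/t$. Each distribution puts weight $\phi$ on $\mathcal N(\mu,tI)$ and the rest on its own mean $\mu$. Both have covariance $I$. If $\mathcal D^-(A)\le8\varepsilon$, the Gaussian query component gives $A$ mass at most $\varepsilon'=8\varepsilon t\le1/4$.

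Rescale by $\sqrt t$ and choose the means by Calculation 4.8, with $D'=Dt/2$. This is allowed because $D'\le n/(2t)\le N$ and $D'\le dt/\ell^2$. Put $\alpha_1=\sqrt{nD}$, $\alpha_2=D/\varepsilon$ and $s=Dt=\min\{\alpha_1,\alpha_2/32\}$. Then
$$\frac N{D'\varepsilon'}\ge\frac{\alpha_1^2\alpha_2}{8s^3}\ge\max\Big\{4,\frac{\max(\alpha_1,\alpha_2)}{8s}\Big\}.$$
Here $s$ is within a constant factor of $p_-$, and $\max(\alpha_1,\alpha_2)\ge p_+/2$. So (3) of Calculation 4.8 gives $V\ge cp_-\lg(2p_+/p_-)-2$, and estimate (1) finishes the proof. □

With these calculations in hand, we prove the theorem.

*Proof of Theorem 4.1.* If $D=n$, a standard filter uses $O(D\lg(1/\varepsilon))$ bits. By estimate (1), this is within all the upper bounds that apply to that case. For the upper bounds we may therefore assume $D=d/\ell^2<n$. Additive constants in the lower bounds are absorbed by the added term $\lg(1/\varepsilon)$.

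(1) $\mathbf A_1$. Calculation 4.6 gives the upper bound. Since $\ell\ge1$, Calculation 4.9(1) gives the term $(1+n/\ell^2)\lg(1/\varepsilon)$ of the lower bound. Calculation 4.9(3) gives the binomial term when it applies.

When it does not apply, $p_-=1$ and $D<1$, and the binomial term is $\lg(1+p_+)$. Now $\lg(1+q)=O(\lg(1/\varepsilon))$, and $\lg(1+p)=O(1+M_1)$ by Calculation 4.9(2).

(2) $\mathbf A_2$. Choose $\eta$ small enough in terms of $\zeta$ that $\rho\le1-\zeta/4$. Calculation 4.4 gives size $O_\zeta(DL^2+\lg(1/\varepsilon))$, and $L^2=\Theta(\lg(n/(D\varepsilon)))$.

(3) $\mathbf A_3$. The upper bound is the same as in (2). Calculations 4.7 and 4.8, with $E$ the sure event, $K=4$, $N=n$, $D'=D$ and $\varepsilon'=8\varepsilon$, give
$$M_3\ge cD\lg\frac n{D\varepsilon}-C\qquad\text{for every }\ell>0. \tag{4}$$

It remains to find the leading constant. Put
$$I_0=\frac d2\lg\frac1{1-L^2/\ell^2}=\Theta_\zeta(DL^2),$$
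and fix a small $\eta>0$. Since $L\to\infty$, we have $De^{-\eta^2L^2/2}\lg(1/(\eta\varepsilon))=o(I_0)$. Since $\varepsilon\to0$, every term depending only on $\eta$ and $\zeta$ is eventually below $\lg(1/\varepsilon)$. So Calculation 4.4 eventually gives
$$M_2,\,M_3\le(1+O_\zeta(\eta))I_0+C\lg(1/\varepsilon).$$

For the lower bound take $K=\ln(1/\varepsilon)$, $\varepsilon'=2K\varepsilon$, $N=n$ and $r=(1-\eta)L$. Then $\kappa=(1-o(1))\sqrt{2\ln(1/\varepsilon)}$. Writing $\alpha=\sqrt{2\ln(n/D)}\to\infty$, we eventually have $r-\kappa\le\alpha-\eta L/2$. We claim that the second entry of (2), divided by $DL^2$, tends to infinity.

- If $\alpha\le\eta L/4$, then $r-\kappa\le-\eta L/4$, and the entry is at least $n\eta^2L^2/32$. The claim follows from $n/D\to\infty$.
- Otherwise $r-\kappa\le(1-\eta/2)\alpha$, and the entry is at least $De^{\alpha^2/2}\big(1-\Phi((1-\eta/2)\alpha)\big)$. Its ratio to $D\alpha^2$ tends to infinity, and $\alpha>\eta L/4$.

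The minimum in (2) is thus eventually the first entry, which is at least $(1-O_\zeta(\eta))I_0-O_\zeta(1)$. Calculation 4.7 loses only a factor $1-1/K\to1$ and one bit. Letting $\eta\to0$ completes the proof. □

*Proof of Corollary 4.2.* (a) Under $\mathbf A_1$, the condition $\ell\ge\sqrt{dn}$ makes $p$, $q$ and $n/\ell^2$ bounded, so Theorem 4.1(1) gives $O(1)$ bits. Conversely, Calculation 4.9(2) forces $nD=O(1)$.

For the other two assumptions, note that
$$L\le\sqrt{2\ln(n/d)}+2\sqrt{\ln\ell}+O(1)$$
when $n\ge d$ and $\ell\ge1$. If $n<d$, the same holds with the first term omitted. So $\ell\ge3\sqrt{d\ln n}$ eventually gives $\ell\ge1.5L$, and it gives $D\lg(n/(D\varepsilon))=O(1)$. Conversely, (4) forces $D=O(1/\ln n)$.

(b) Under $\mathbf A_1$, the condition $\ell\ge\sqrt{n/d}$ makes $p$, $q$ and $n/\ell^2$ all $O(d)$, and $\lg\binom{p+q}p\le p+q$. Conversely, Calculation 4.9(1) forces $n/(1+2\ell^2)=O(d)$.

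If $\ell\ge(1+\zeta)\sqrt{2\ln(n/d)}$, the bound on $L$ above eventually gives $\ell\ge(1+\zeta/2)L$. Then $DL^2\le d$, and Theorem 4.1 gives $O(d)$ bits. If $\ell\le(1-\zeta)\sqrt{2\ln(n/d)}$, use (2) with $r=\ell$, $N=n$, $K=4$ and $\varepsilon'=8\varepsilon$. This gives $M_3\ge\frac34n(1-\Phi(\ell))-C$, whose ratio to $d$ tends to infinity. □

### 4.1 Practical Considerations

**The condition on $\ell$ under $\mathbf A_1$.** A condition of this order is needed for sublinear memory. Exchange the two distributions in the proof of Calculation 4.9(1). A set with $\mathcal D^-(A)\le8\varepsilon$ then contains $X$ with probability at most $(8\varepsilon/\phi)^n$. Hence $M_1\ge3n/4-1$ whenever $\varepsilon(1+2\ell^2/\sigma^2)\le1/16$.

**Keeping the original structure.** The filter analyzed in [1] accepts a query if each of its projections lies between the extreme projections of the keys. Part of our improvement needs no change to this structure. By the Paley–Zygmund inequality, a uniform unit vector satisfies $|\langle w,u\rangle|\ge1/(2\sqrt d)$ with probability at least $3/16$. Among $\lceil6\ln(2/\varepsilon)\rceil$ sampled vectors, all of them kept, one has this property except with probability $\varepsilon/2$.

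A false positive then requires one of the $n+1$ projected points to deviate from its mean by at least $\ell/(4\sqrt d)$. A union bound gives expected FPR at most $\varepsilon$ when $\ell\ge C\sigma\sqrt{dn/\varepsilon}$ under $\mathbf A_1$, and when $\ell\ge C\sigma\sqrt{d\ln(n/\varepsilon)}$ under $\mathbf A_2$ or $\mathbf A_3$. The last column of Table 1 uses the filters of Section 3.

**Storing the random vectors.** The block filter can keep its single vector $w$ explicitly in $d$ words, as PHBF does. The voting filter uses one random vector per stored sign, so its memory bound relies on public randomness. We do not prove a version with short seeds.

## 5 CONCLUSIONS

In this paper we determined the memory needed by a data-aware Bloom filter on separated Gaussian and finite-variance data, with the learned hash functions included in the count. Under the conditions of Theorem 4.1, two projection-based filters match lower bounds for all filters, up to a constant factor and an additive $O(\log(1/\varepsilon))$ bits. For Gaussian data we also obtained the leading constant when $\varepsilon\to0$ and $n/D\to\infty$. With $O(d)$ bits and $n/d\to\infty$, the required separation decreases as the dimension grows.

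A matching lower bound for bounded independent features remains open, as does the cost of estimating the means from samples. We have not evaluated the filters experimentally.
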